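\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,bbm,geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Li}{L}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Rea}{Re}
\numberwithin{equation}{section}

\title{Stability Thresholds for Phase Retrievability in Higher Rank}
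\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum channel that is injective on the positive semidefinite operators of rank at most $k$ satisfies a trace norm stability estimate on them, with some best constant $K_k$, but it need not be injective in any higher rank. We ask how small $K_k$ must be to force injectivity in rank $\ell>k$, regardless of the dimensions. We prove that the threshold is $k+\frac12+O(1/k)$ for $\ell=k+1$, that it is $\frac{\pi}{2}+O(k^{-1/2})$ for $\ell=2k$, and that it is $1+\frac{k}{2\ell}+O(k^2/\ell^2)$ when $\ell/k$ is large. For complex quantum measurements we find the threshold for all $k<\ell$, up to a factor $1+O(\ell^{-1/2})$.

The value $\pi/2$ comes from a sharp inequality, with constant $4/\pi$, for random signed sums of positive semidefinite operators. The channels showing that the thresholds cannot be improved are obtained from Free Probability.
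\end{abstract}

\maketitle

\section{Introduction}

A quantum channel describes what happens to a state when it is stored, transmitted or measured. Information is usually lost along the way, so the input can be reconstructed only if something is known about it in advance. A common assumption in Quantum Tomography is a bound on the rank \cite{HMW}. In rank one the task is to recover a vector up to a unimodular scalar from quadratic data, which is the Phase Retrieval problem of Frame Theory \cite{BCE}; see \cite{HL} for a survey of its formulation in terms of channels. An assumed bound on the rank may of course be too optimistic. This paper is about the extent to which good behavior in the assumed rank guarantees recovery in a larger one.

We work in the framework of Ch\'avez-Dom\'inguez and Isu \cite{CI}, and postpone the remaining definitions to Section \ref{sec:notation}. Let $\mcl{P}_k$ be the set of positive semidefinite operators of rank at most $k$. A super operator $\Phi$ is \emph{$\mcl{P}_k$-phase retrievable} exactly when it is injective on $\mcl{P}_k$. Two results of \cite{CI} are our starting point. The first says that every such $\Phi$ is stable: there is a smallest constant $K_k(\Phi)<\infty$ with
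\begin{equation}\label{eq:K}
\n{\rho-\sigma}_1\le K_k(\Phi)\n{\Phi(\rho)-\Phi(\sigma)}_1\qquad\text{for all }\rho,\sigma\in\mcl{P}_k,
\end{equation}
and this constant is determined by the pairs with orthogonal ranges \cite[Thm. 7.9]{CI}. The second says that there are $\mcl{P}_k$-phase retrievable channels which are not $\mcl{P}_{k+1}$-phase retrievable \cite[Thm. 6.9]{CI}. Neither result gives a numerical estimate for $K_k$, and together they suggest the following question.

\begin{quote}
\emph{Given $\ell>k$, how stable can a channel be on $\mcl{P}_k$ while failing to be $\mcl{P}_\ell$-phase retrievable?}
\end{quote}

We write $\kappa(k,\ell)$ for the infimum of $K_k(\Phi)$ over all channels $\Phi$, of any input and output dimensions, that are not $\mcl{P}_\ell$-phase retrievable. Thus $\kappa(k,\ell)$ is the largest number such that $K_k(\Phi)<\kappa(k,\ell)$ forces $\mcl{P}_\ell$-phase retrievability. Every channel has $K_k(\Phi)\ge1$.

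We have not seen this threshold studied before, but several known results bear on it. In Compressed Sensing, the restricted isometry constant of one order controls those of higher orders \cite[Sec. 3]{NT}. That argument uses the Euclidean structure, and for general norms there is no such control (Remark \ref{rem:quotient}). For channels, the qualitative statement $\kappa(k,\ell)>1$ can be deduced from the decoupling dualities of Hayden and Winter \cite{HW} and of Hayden and Penington \cite{HP}. More recently, Cheng and Liu \cite{CL} proved the conjecture of Audenaert and Mosonyi \cite{AM} that the error in discriminating several states is at most a constant times the sum of the pairwise errors, and Lee and Lami \cite{LL} found the best constant. Splitting two orthogonal elements of $\mcl{P}_\ell$ into pieces of rank at most $k$ and applying their bound gives $\kappa(k,\ell)\ge 1+ck/\ell$ for an absolute constant $c>0$. This does not give the optimal $c$, says little when $\ell$ is comparable to $k$, and provides no upper bound. Lower Lipschitz bounds for channels without a rank constraint are studied in \cite{IS}.

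Our results are the following. The first four hold for both real and complex scalars.

\begin{enumerate}[(a)]
\item The threshold for doubling the rank tends to $\pi/2$ (Corollary \ref{cor:main}):
\[
\frac{\pi}{2}\Big(1-\frac1{\sqrt{2k}}\Big)\le\kappa(k,2k)\le\frac{\pi}{2}.
\]
Moreover, $\kappa(k,2k)\ge\sqrt2$ for every $k$.

\item For all $k<\ell$, with $j=\min\{k,\ell-k\}$ and $s=j/\ell$, we have $\kappa(k,\ell)=\frac kj\big(1+\frac s2+O(s^2)\big)$, with explicit bounds on both sides (Corollary \ref{cor:main}). In particular,
\[
\kappa(k,k+1)=k+\frac12+O\Big(\frac1k\Big),\qquad
\kappa(k,\ell)=1+\frac{k}{2\ell}+O\Big(\frac{k^2}{\ell^2}\Big)\quad(\ell\ge2k).
\]

\item The lower bounds in (a) and (b) apply to all positive trace preserving super operators. Whenever $K_k(\Phi)$ lies below one of them, we obtain a dimension-free bound on $K_\ell(\Phi)$ (Theorem \ref{thm:propagation}).

\item If $A_1,\dots,A_\ell$ are positive semidefinite with sum $\omega$, and $-\omega\le T\le\omega$, then
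\[
\Ex\Big\|T+\sum_{r=1}^\ell\xi_rA_r\Big\|_1\le\frac4\pi\Tr(\omega)
\]
for independent uniform signs $\xi_r$ (Theorem \ref{thm:signs}). The constant is optimal. This inequality is the source of the lower bound in (a).

\item A quantum measurement $\mu$ on a complex space is $\mcl{P}_\ell$-phase retrievable as soon as
\[
K_k(\mu)<\frac{\ell}{\ell-k}\cdot\frac{\binom{2\ell}{\ell}}{\binom{2k}{k}\binom{2\ell-2k}{\ell-k}},
\]
and the right-hand side is optimal up to a factor $1+5/\sqrt\ell$ (Theorem \ref{thm:measurements}). For $\ell=k+1$ the condition reads $K_k(\mu)<2k+1$.
\end{enumerate}

We do not determine $\kappa(k,\ell)$ exactly for individual pairs $(k,\ell)$, nor its asymptotic value along a fixed ratio $\ell/k\ne2$.

\section{Notation and preliminaries}\label{sec:notation}

We keep the conventions of \cite{CI}. The field $\mbb{F}$ is $\mbb{R}$ or $\mbb{C}$, and $\mcl{X},\mcl{Y}$ are finite-dimensional Hilbert spaces over $\mbb{F}$. The linear, Hermitian and positive semidefinite operators on $\mcl{X}$ are denoted by $\Li(\mcl{X})$, $\Herm(\mcl{X})$ and $\Pos(\mcl{X})$. We write $\n{\cdot}_1$ for the trace norm, $|C|=(C^*C)^{1/2}$, and $\ii$ for the imaginary unit. Scalars are identified with multiples of the identity $\one$.

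A \emph{super operator} is a linear map $\Phi:\Li(\mcl{X})\to\Li(\mcl{Y})$. It is \emph{positive} if it commutes with the adjoint and maps $\Pos(\mcl{X})$ into $\Pos(\mcl{Y})$, and it is a \emph{quantum channel} if it is completely positive and trace preserving. A positive trace preserving super operator does not increase the trace norm of Hermitian operators. A \emph{quantum measurement} is a function $\mu:\Sigma\to\Pos(\mcl{X})$ on a finite set with $\sum_a\mu(a)=\one$. We identify it with the channel $\Psi_\mu$ that sends $X$ to the diagonal matrix with entries $\Tr(\mu(a)X)$.

The set $\mcl{P}_k-\mcl{P}_k$ consists of the Hermitian operators with at most $k$ positive and at most $k$ negative eigenvalues \cite[Lemma 7.1]{CI}. Put
\[
\eps_k(\Phi)=\min\big\{\n{\Phi(\rho-\sigma)}_1:\rho,\sigma\in\mcl{P}_k,\ \rho\sigma=0,\ \Tr(\rho+\sigma)=1\big\}.
\]
By \cite[Lemma 7.5, Thm. 7.9 and Remark 7.10]{CI}, $\Phi$ is $\mcl{P}_k$-phase retrievable if and only if $\eps_k(\Phi)>0$, and the best constant in \eqref{eq:K} is $K_k(\Phi)=1/\eps_k(\Phi)$. We allow the value $\infty$.

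\begin{definition}
For integers $1\le k<\ell$, let
\[
\kappa(k,\ell)=\inf\big\{K_k(\Phi):\Phi\text{ is a quantum channel that is not $\mcl{P}_\ell$-phase retrievable}\big\},
\]
where the field is fixed and the spaces are arbitrary. The same infimum over quantum measurements on complex spaces is denoted by $\kappa_{\mathrm{m}}(k,\ell)$.
\end{definition}

For a Hermitian matrix $H$, let $H^\downarrow$ be the diagonal matrix listing the eigenvalues of $H$ in nonincreasing order. We use Lidskii's theorem \cite[Sec. III.4]{Bhatia} in the following form: for Hermitian $H$ and $B$, the matrix $H^\downarrow-B^\downarrow$ is a convex combination of unitary conjugates of $H-B$. We also use the inequality
\begin{equation}\label{eq:CB}
|\det(F^*G)|^2\le\det(F^*F)\det(G^*G)
\end{equation}
for rectangular matrices of equal size, which follows from the Cauchy--Binet formula and the Cauchy--Schwarz inequality.

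All our examples act on $\mbb{F}^\ell\oplus\mbb{F}^\ell$ and annihilate the operator
\[
Z=\one\oplus(-\one)\in\mcl{P}_\ell-\mcl{P}_\ell .
\]

\begin{remark}\label{rem:quotient}
For $\ell\ge2k$, the triangle inequality alone yields no threshold above $1$. Indeed, for $H\in\mcl{P}_k-\mcl{P}_k$ and $c\in\mbb{R}$, Lidskii's theorem gives
\[
\n{H-cZ}_1\ge\big\|H^\downarrow-|c|Z\big\|_1\ge\n{H}_1-2k|c|+2(\ell-k)|c|\ge\n{H}_1 .
\]
So the quotient map onto $\Herm(\mbb{F}^{2\ell})/\mbb{R}Z$ is a contraction that is isometric on $\mcl{P}_k$ and is not injective on $\mcl{P}_\ell$.
\end{remark}

\section{Trace norm inequalities for decompositions of a positive operator}\label{sec:inequalities}

If a channel sends two orthogonal elements of $\mcl{P}_\ell$ to the same operator $\omega$, then their spectral decompositions produce two ways of writing $\omega$ as a sum of $\ell$ positive pieces. In this section we show that a random partial sum of the first decomposition cannot be too far from a random partial sum of the second. All random variables here take finitely many values. Complexification preserves positivity and the trace norm, so we may assume $\mbb{F}=\mbb{C}$.

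The first estimate uses only the means of the partial sums.

\begin{proposition}\label{prop:cubic}
Let $\omega\in\Pos(\mcl{Y})$ and $0<t<1$. Let $A,B$ be independent random operators with $0\le A\le\omega$, $0\le B\le\omega$ and $\Ex A=\Ex B=t\omega$. Then, with $s=\min\{t,1-t\}$,
\[
\Ex\n{A-B}_1\le2s\sqrt{1-s}\,\Tr(\omega).
\]
\end{proposition}

\begin{proof}
Replacing $A,B$ by $\omega-A,\omega-B$ if necessary, we may assume $s=t$. Restricting to the range of $\omega$, we may assume that $\omega$ is invertible. Put $p=\omega^{-1/2}A\omega^{-1/2}$, $q=\omega^{-1/2}B\omega^{-1/2}$, $r=\sqrt{1-t}$, and
\[
y=(1+r^2)(p+q)-2(pq+qp)+pqp+qpq .
\]
Expanding the products shows that
\[
y\pm2r(p-q)=(1\pm r-q)\,p\,(1\pm r-q)+(1\mp r-p)\,q\,(1\mp r-p)\ge0 .
\]
Hence $\omega^{1/2}y\omega^{1/2}\ge\pm2r(A-B)$. Evaluating in an eigenbasis of $A-B$ gives $2r\n{A-B}_1\le\Tr(\omega y)$.

By independence, $\Ex(pq)=\Ex(qp)=t^2$ and $\Ex(pqp)=t\,\Ex(p^2)\le t^2$. Likewise $\Ex(qpq)\le t^2$. Therefore
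\[
\Ex y\le2t(2-t)-4t^2+2t^2=4tr^2,
\]
and the result follows.
\end{proof}

At $t=\frac12$ this is not sharp for long decompositions, and we need a different method. We express the trace norm through determinants by Coulson's formula \cite{Coulson}: for Hermitian $H$,
\begin{equation}\label{eq:Coulson}
\n{H}_1=\frac2\pi\int_0^\infty\log\big|\det(1+\ii H/x)\big|\,dx .
\end{equation}
This is the identity $\int_0^\infty\log(1+\lambda^2/x^2)\,dx=\pi|\lambda|$ summed over the eigenvalues.

For the next two lemmas, fix an orthogonal decomposition $\mcl{Z}=\mcl{Z}_1\oplus\dots\oplus\mcl{Z}_\ell$ and independent uniform signs $\xi_1,\dots,\xi_\ell$. Let $\Xi=\xi_1\one\oplus\dots\oplus\xi_\ell\one$, and let $C_\xi$ denote the compression of $C\in\Li(\mcl{Z})$ to the $+1$ eigenspace of $\Xi$. An empty determinant equals $1$. For positive $C$ and one-dimensional summands, the first lemma is the comparison between the multilinear and softmax extensions of $\log\det$ used in \cite{GKT}.

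\begin{lemma}\label{lem:minors}
For every invertible $C\in\Li(\mcl{Z})$,
\[
\Ex\log|\det C_\xi|\le\log\det\frac{1+|C^*|}{2}.
\]
\end{lemma}

\begin{proof}
Suppose first that $C$ is positive definite. For $x\in[0,1]^\ell$ let $X=x_1\one\oplus\dots\oplus x_\ell\one$ and
\[
f(x)=\log\det\big(1-X+X^{1/2}CX^{1/2}\big).
\]
The matrix inside the determinant is positive definite. With $x_2,\dots,x_\ell$ fixed, it has the form
\[
\begin{pmatrix}1-x_1+x_1C_{11}&\sqrt{x_1}\,F\\ \sqrt{x_1}\,F^*&G\end{pmatrix},
\]
where $F,G$ do not depend on $x_1$. Its determinant is $\det G\cdot\det\big(1-x_1+x_1(C_{11}-FG^{-1}F^*)\big)$. Since $\log\det$ is concave on positive definite matrices, $f$ is concave in $x_1$, and in the same way it is concave in each variable separately. Applying Jensen's inequality one variable at a time,
\[
\Ex\log\det C_\xi=\Ex f\Big(\frac{1+\xi_1}{2},\dots,\frac{1+\xi_\ell}{2}\Big)\le f\Big(\frac12,\dots,\frac12\Big)=\log\det\frac{1+C}{2}.
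\]

In general, $C=|C^*|^{1/2}U|C|^{1/2}$ with $U$ unitary, so \eqref{eq:CB} gives $|\det C_\xi|^2\le\det(|C^*|_\xi)\det(|C|_\xi)$. Now apply the first case to $|C^*|$ and $|C|$, which have the same eigenvalues.
\end{proof}

\begin{lemma}\label{lem:det}
Let $R\in\Li(\mcl{Z})$ be positive definite and let $V\in\Li(\mcl{Z})$ be a Hermitian contraction. Then
\[
\Ex\log\big|\det\big(R+\ii(V+\Xi)\big)\big|\le\log\det\frac{R+\sqrt{R^2+4}}{2}.
\]
\end{lemma}

\begin{proof}
Let $B=R+\ii V$. The operators $B\pm\ii$ have Hermitian part $R$, so they are invertible. Put $C=(B-\ii)^{-1}(B+\ii)$ and $p=(1+\Xi)/2$. Then $B+\ii\Xi=(B-\ii)(Cp+1-p)$, and hence $\det(B+\ii\Xi)=\det(B-\ii)\det C_\xi$. By the polar decomposition there is a Hermitian $\Theta$ with $|C^*|=Ce^{-2\ii\Theta}$, and then
\[
(B-\ii)\frac{1+|C^*|}{2}=\frac{(B-\ii)+(B+\ii)e^{-2\ii\Theta}}{2}=(B\cos\Theta+\sin\Theta)e^{-\ii\Theta}.
\]
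In view of Lemma \ref{lem:minors}, it is enough to prove that every Hermitian $\Theta$ satisfies
\begin{equation}\label{eq:theta}
|\det(B\cos\Theta+\sin\Theta)|\le\det\frac{R+\sqrt{R^2+4}}{2}.
\end{equation}

By continuity we may assume that $\cos\Theta$ and the Hermitian operator $h=R+\tan\Theta$ are invertible. Then $B\cos\Theta+\sin\Theta=(h+\ii V)\cos\Theta$. Let $L=h^{-1}V$. By \eqref{eq:CB},
\[
|\det(1+L^2)|\le\det(1+LL^*)^{1/2}\det(1+L^*L)^{1/2}=\det(1+LL^*)\le\det(1+h^{-2}),
\]
where the last step uses $V^2\le1$. Consequently
\[
|\det(h+\ii V)|^2=\det(h+\ii V)\det(h-\ii V)=\det(h^2)\det(1+L^2)\le\det(1+h^2).
\]
The left-hand side of \eqref{eq:theta} is therefore at most $\det(F^*F)^{1/2}$, where
\[
F=\begin{pmatrix}\cos\Theta\\ h\cos\Theta\end{pmatrix}=\begin{pmatrix}1&0\\ R&1\end{pmatrix}\begin{pmatrix}\cos\Theta\\ \sin\Theta\end{pmatrix}.
\]
The last factor is an isometry. So $\det(F^*F)^{1/2}$ is at most the product of the $\dim\mcl{Z}$ largest singular values of the first factor. The singular values of that factor are the numbers $\big(\frac{\lambda+\sqrt{\lambda^2+4}}{2}\big)^{\pm1}$, where $\lambda$ runs over the eigenvalues of $R$. This proves \eqref{eq:theta}.
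\end{proof}

Integrating Lemma \ref{lem:det} gives the main result of the section.

\begin{theorem}\label{thm:signs}
Let $A_1,\dots,A_\ell\in\Pos(\mcl{Y})$ have sum $\omega$, and let $T\in\Herm(\mcl{Y})$ satisfy $-\omega\le T\le\omega$. For independent uniform signs $\xi_1,\dots,\xi_\ell$,
\[
\Ex\Big\|T+\sum_{r=1}^\ell\xi_rA_r\Big\|_1\le\frac4\pi\Tr(\omega).
\]
\end{theorem}

\begin{proof}
We may assume that $\omega$ is invertible. Let $\mcl{Z}$ be the direct sum of $\ell$ copies of $\mcl{Y}$, and let $X=\big(A_1^{1/2}\ \cdots\ A_\ell^{1/2}\big):\mcl{Z}\to\mcl{Y}$. Then $XX^*=\omega$ and $X\Xi X^*=\sum_r\xi_rA_r$. Since $X^*\omega^{-1/2}$ is an isometry, $V=X^*\omega^{-1}T\omega^{-1}X$ is a Hermitian contraction, and $XVX^*=T$. With $W=X^*X$, the polar decomposition of $X$ turns the assertion into
\begin{equation}\label{eq:weighted}
\Ex\big\|W^{1/2}(V+\Xi)W^{1/2}\big\|_1\le\frac4\pi\Tr(W).
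\end{equation}

We prove \eqref{eq:weighted} for every positive definite $W$; the semidefinite case follows by continuity. For $x>0$, apply Lemma \ref{lem:det} with $R=xW^{-1}$ and subtract $\log\det R$ from both sides. This gives
\[
\Ex\log\Big|\det\Big(1+\frac{\ii}{x}W^{1/2}(V+\Xi)W^{1/2}\Big)\Big|\le\sum_w\log\frac{1+\sqrt{1+4w^2/x^2}}{2},
\]
where $w$ runs over the eigenvalues of $W$. The substitution $x=w(y-1/y)$, followed by an integration by parts, shows that
\[
\int_0^\infty\log\frac{1+\sqrt{1+4w^2/x^2}}{2}\,dx=-w\int_1^\infty(1+y^{-2})\log(1-y^{-2})\,dy=w\int_1^\infty\frac{2\,dy}{y^2}=2w .
\]
Now \eqref{eq:weighted} follows from \eqref{eq:Coulson}.
\end{proof}

\begin{remark}
If all the operators commute, the best constant is $1$, because $|a+b|+|a-b|=2\max\{|a|,|b|\}$ for real $a,b$. We will see in Remark \ref{rem:sharp} that $4/\pi$ cannot be lowered in general.
\end{remark}

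\section{$\mcl{P}_\ell$-Phase Retrievability of super operators that are stable on $\mcl{P}_k$}\label{sec:propagation}

We now turn these inequalities into statements about super operators. Given operators $A_1,\dots,A_\ell$ and a set of indices $I$, write $A_I=\sum_{r\in I}A_r$. In this section, $I$ and $J$ are independent uniformly random $k$-element subsets of $\{1,\dots,\ell\}$.

\begin{lemma}\label{lem:subsets}
Let $1\le k<\ell$, $j=\min\{k,\ell-k\}$, and $t=k/\ell$. Let
\begin{equation}\label{eq:M}
M=\frac{k}{j\sqrt{1-j/\ell}},\qquad\text{or let}\quad\ell=2k\ \text{ and }\ M=\frac\pi2\Big(1-\frac1{\sqrt{2k}}\Big).
\end{equation}
If $A_r,B_r\in\Pos(\mcl{Y})$ satisfy $\sum_{r=1}^\ell A_r=\sum_{r=1}^\ell B_r=\omega$, then
\[
\Ex\n{A_I-B_J}_1\le\frac{2t}{M}\Tr(\omega).
\]
\end{lemma}

\begin{proof}
For the first value of $M$ this is Proposition \ref{prop:cubic}. For the second, fix $J$, put $T=\omega-2B_J$, and let $\zeta_r=1$ for $r\in I$ and $\zeta_r=-1$ otherwise. Then $-\omega\le T\le\omega$ and $2(A_I-B_J)=T+\sum_r\zeta_rA_r$.

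We couple $\zeta$ with independent signs. Let $N$ be a binomial variable with parameters $(2k,\frac12)$, independent of $\zeta$. Obtain $\xi$ from $\zeta$ by flipping $|N-k|$ coordinates, chosen uniformly among the negative ones if $N>k$ and among the positive ones if $N<k$. The vector $\xi$ is exchangeable and has $N$ positive coordinates, so its coordinates are independent uniform signs. Given $\zeta$, each coordinate is flipped with probability $\eta/2$, where
\[
\eta=\frac{\Ex|N-k|}{k}\le\frac{\sqrt{\operatorname{Var}N}}{k}=\frac1{\sqrt{2k}} .
\]
Thus $\Ex(\xi_r\mid\zeta)=(1-\eta)\zeta_r$. Jensen's inequality and Theorem \ref{thm:signs} give
\[
2(1-\eta)\,\Ex\n{A_I-B_J}_1\le\Ex\Big\|(1-\eta)T+\sum_r\xi_rA_r\Big\|_1\le\frac4\pi\Tr(\omega).
\]
Since $2t=1$, averaging over $J$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:propagation}
Let $\Phi:\Li(\mcl{X})\to\Li(\mcl{Y})$ be a positive trace preserving super operator, let $1\le k<\ell$, and let $M$ be either of the numbers in \eqref{eq:M}. If $K_k(\Phi)<M$, then $\Phi$ is $\mcl{P}_\ell$-phase retrievable and
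\begin{equation}\label{eq:Kl}
K_\ell(\Phi)\le\frac{(M+1)K_k(\Phi)}{M-K_k(\Phi)}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\eps_k=\eps_k(\Phi)$, $\eps_\ell=\eps_\ell(\Phi)$ and $t=k/\ell$. Choose $\rho,\sigma\in\mcl{P}_\ell$ with $\rho\sigma=0$ and $\Tr(\rho+\sigma)=1$ such that $\Delta=\Phi(\rho-\sigma)$ has trace norm $\eps_\ell$. Decompose $\rho=\sum_{r=1}^\ell\rho_r$ and $\sigma=\sum_{r=1}^\ell\sigma_r$ with $\rho_r,\sigma_r\in\mcl{P}_1$. Let $\Delta=\Delta_+-\Delta_-$ be the Jordan--Hahn decomposition, and define
\[
A_r=\Phi(\rho_r)+\frac{\Delta_-}{\ell},\qquad B_r=\Phi(\sigma_r)+\frac{\Delta_+}{\ell}.
\]
These two families of positive operators have the same sum $\omega$, and $2\Tr(\omega)=1+\eps_\ell$. Also,
\[
\Phi(\rho_I-\sigma_J)=A_I-B_J+t\Delta .
\]
The operators $\rho_I,\sigma_J$ belong to $\mcl{P}_k$ and have orthogonal ranges, and $\Ex\Tr(\rho_I+\sigma_J)=t$. Lemma \ref{lem:subsets} therefore gives
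\[
t\eps_k\le\Ex\n{\Phi(\rho_I-\sigma_J)}_1\le\frac tM(1+\eps_\ell)+t\eps_\ell .
\]
Hence $(M+1)\eps_\ell\ge M\eps_k-1>0$, which is \eqref{eq:Kl}.
\end{proof}

\begin{remark}
Taking $k=1$, a channel that satisfies \eqref{eq:K} on $\mcl{P}_1$ with a constant $K>1$ determines every state of rank less than $K^2/(K^2-1)$ among all such states.
\end{remark}

\section{Existence of stable Quantum Channels that are not $\mcl{P}_\ell$-Phase Retrievable}\label{sec:examples}

To see how far Theorem \ref{thm:propagation} can be improved, we need channels that erase $Z$ and disturb operators of lower rank as little as possible. For a unitary $U$ on $\mbb{F}^\ell\otimes\mbb{F}^m$, consider the block rows $T_\pm=(\one\ \ {\pm U})$ and define
\[
\Phi_U(H)=\frac1{2m}\Big(T_+(H\otimes\one)T_+^*\ \oplus\ T_-(H\otimes\one)T_-^*\Big),\qquad H\in\Li(\mbb{F}^\ell\oplus\mbb{F}^\ell).
\]
Since $T_+^*T_++T_-^*T_-=2$, this is a quantum channel. It satisfies $\Phi_U(Z)=0$, so it is not $\mcl{P}_\ell$-phase retrievable. We will choose $U$ at random and let $m\to\infty$.

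Recall that unital subalgebras of a tracial von Neumann algebra $(\mcl{M},\tau)$, with $\tau(\one)=1$, are \emph{free} if every alternating product of their trace zero elements has trace zero. A \emph{Haar unitary} is a unitary $u$ with $\tau(u^e)=0$ for all integers $e\ne0$. The law of a sum of free self-adjoint elements is the free convolution $\boxplus$ of their laws. We need three standard facts.

\begin{enumerate}[(F1)]
\item If $U_m$ is Haar distributed in the unitary group of $\mbb{F}^\ell\otimes\mbb{F}^m$ (the orthogonal group when $\mbb{F}=\mbb{R}$), then almost surely $U_m$ and $\Li(\mbb{F}^\ell)\otimes\one$ converge jointly in $*$-moments to a Haar unitary and a copy of $\Li(\mbb{F}^\ell)$ free from it. See \cite{Voiculescu}, \cite[Sec. 4.3]{HiaiPetz} and \cite[Sec. 5]{CS}.
\item If a projection $\Pi$ of trace $\frac12$ is free from a self-adjoint $x$ with law $\nu$, then $2\Pi x\Pi$ has law $\nu\boxplus\nu$ in $(\Pi\mcl{M}\Pi,2\tau)$ \cite[Lecture 14]{NS}.
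\item For compactly supported $\nu$, the Cauchy transform $G_\nu(z)=\int(z-y)^{-1}d\nu(y)$ satisfies $G_{\nu\boxplus\nu}\big(2z-1/G_\nu(z)\big)=G_\nu(z)$ for large $|z|$. This is the additivity of the $R$-transform \cite[Lecture 12]{NS}.
\end{enumerate}

For $H\in\Herm(\mbb{C}^\ell\oplus\mbb{C}^\ell)$ with blocks $H_{ab}$, and a Haar unitary $u$ free from $\Li(\mbb{C}^\ell)$, put
\[
N(H)=\ell\,\tau\big|H_{11}+uH_{21}+H_{12}u^*+uH_{22}u^*\big| .
\]
Freeness determines all mixed moments, so $N(H)$ does not depend on the ambient algebra. Since $-u$ is also a Haar unitary, (F1) provides a sequence $U_m$ with
\begin{equation}\label{eq:limit}
\n{\Phi_{U_m}(H)}_1\longrightarrow N(H)\qquad\text{for all }H\in\Herm(\mbb{F}^\ell\oplus\mbb{F}^\ell).
\end{equation}
The seminorms on the left are dominated by the trace norm, so the convergence is uniform on bounded sets.

Our lower bounds for $N$ involve the following function. For $0<s\le\frac12$, let
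\[
\nu_s=s\delta_{-1}+(1-2s)\delta_0+s\delta_1,\qquad g(s)=\frac1{4s}\int|y|\,d(\nu_s\boxplus\nu_s)(y).
\]

\begin{lemma}\label{lem:g}
We have $g(\frac12)=\frac2\pi$, and $\displaystyle\frac1{g(s)}=\frac12+\frac1{2\sqrt{1-2s}}$ for $0<s\le\frac14$.
\end{lemma}

\begin{proof}
The measure $\nu_{1/2}\boxplus\nu_{1/2}$ is the arcsine law on $[-2,2]$ \cite[Lecture 12]{NS}, whose first absolute moment is $4/\pi$.

Let $s\le\frac14$ and $b=\sqrt{1-2s}$. For a symmetric measure $\nu$ and $x>0$, put $h_\nu(x)=\ii G_\nu(\ii x)=\int\frac{x}{x^2+y^2}\,d\nu(y)$. Then
\[
\int|y|\,d\nu(y)=\frac2\pi\int_0^\infty\big(1-xh_\nu(x)\big)\,dx .
\]
We have $h_{\nu_s}(w)=\frac{w^2+b^2}{w(w^2+1)}$. Because $b^2\ge2s$, the function
\[
x(w)=2w-\frac1{h_{\nu_s}(w)}=w\Big(1-\frac{2s}{w^2+b^2}\Big)
\]
is an increasing bijection of $(0,\infty)$. By (F3) and analytic continuation, $h_{\nu_s\boxplus\nu_s}(x(w))=h_{\nu_s}(w)$ for all $w>0$. Since $1-x(w)h_{\nu_s}(w)=4s/(1+w^2)$, a change of variables and an integration by parts give
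\[
g(s)=\frac2\pi\int_0^\infty\frac{x'(w)}{1+w^2}\,dw
=\frac4\pi\int_0^\infty\frac{w^2}{(1+w^2)^2}\Big(1-\frac{2s}{w^2+b^2}\Big)dw
=1-\frac{2s}{(1+b)^2}=\frac{2b}{1+b}.\qedhere
\]
\end{proof}

The next lemma says that the limiting channel retains every test which, on average, is uncorrelated with $Z$.

\begin{definition}
Let $1\le p\le\ell/2$ be an integer. A \emph{$p$-pair} is a pair $(P,Q)$ of orthogonal projections of rank $2p$ on $\mbb{C}^\ell\oplus\mbb{C}^\ell$ with $PQ=0$. A finite family of $p$-pairs $(P_a,Q_a)$, with positive weights $w_a$ of sum $1$, is \emph{balanced} if
\[
\sum_aw_a\Tr(ZP_a)=\sum_aw_a\Tr(ZQ_a)=0 .
\]
\end{definition}

\begin{lemma}\label{lem:balanced}
For every Hermitian $H$ and every balanced family of $p$-pairs,
\[
N(H)\ge g(p/\ell)\sum_aw_a\Tr\big(H(P_a-Q_a)\big).
\]
\end{lemma}

\begin{proof}
Let $\mcl{A}=\bigoplus_a\Li(\mbb{C}^\ell)$, with the trace $(x_a)\mapsto\frac1\ell\sum_aw_a\Tr(x_a)$ and with $\Li(\mbb{C}^\ell)$ embedded diagonally. Let $\mcl{M}$ be generated by $\mcl{A}$ and a Haar unitary $u$ free from it. We work in the $2\times2$ matrices $M_2(\mcl{M})$, with normalized trace $\tau_2$. Put $s=p/\ell$ and
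\[
P=\bigoplus_aP_a,\qquad Q=\bigoplus_aQ_a,\qquad\Gamma=\begin{pmatrix}0&u\\ u^*&0\end{pmatrix},\qquad\Pi=\frac{1+\Gamma}{2}.
\]
Then $P,Q\in M_2(\mcl{A})$ have trace $s$. The row $S=2^{-1/2}(1\ \ u)$ satisfies $SS^*=1$ and $S^*S=\Pi$, so
\begin{equation}\label{eq:NPi}
N(H)=2\ell\,\tau|SHS^*|=4\ell\,\tau_2|\Pi H\Pi| .
\end{equation}

Let $\mcl{C}=\spa\{\one,P,Q\}$, a unital $*$-subalgebra. We claim that if $r\ge1$ and $c_1,\dots,c_{r-1}\in\mcl{C}$ have trace zero, then
\begin{equation}\label{eq:words}
\tau_2\big(h\,\Gamma c_1\Gamma\cdots c_{r-1}\Gamma\big)=0\qquad\text{for all }h\in M_2(\mcl{A}).
\end{equation}
Since the family is balanced, $\tau_2(Zc_i)=0$, and so both diagonal entries of each $c_i$ have trace zero. The entries of $\Gamma c_1\Gamma\cdots c_{r-1}\Gamma$ are sums of words $u^{e_1}x_1u^{e_2}\cdots x_{r-1}u^{e_r}$, where $e_i=\pm1$ and $x_i$ is an entry of $c_i$. If $e_i\ne e_{i+1}$, then $x_i$ is a diagonal entry and has trace zero. If $e_i=e_{i+1}$, split $x_i$ into a scalar and an element of trace zero; the scalar only merges powers of $u$ of the same sign. Each word is thus a linear combination of alternating products of nonzero powers of $u$ and trace zero elements of $\mcl{A}$, beginning and ending with a power of $u$. By freeness these products are orthogonal to $\mcl{A}$, which proves \eqref{eq:words}.

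As $\Gamma^2=1$, the algebra generated by $\mcl{C}$ and $\Gamma$ is spanned by $\mcl{C}$ and the products $c_0\Gamma c_1\cdots c_{r-1}\Gamma c_r$ with all $c_i\in\mcl{C}$ and $c_1,\dots,c_{r-1}$ of trace zero. So \eqref{eq:words} has two consequences. First, $\Gamma$ is free from $\mcl{C}$, and hence so is $\Pi$. Second, let
\[
H_0=\alpha P+\beta Q+\gamma(1-P-Q),\qquad\alpha=\frac{\tau_2(HP)}{s},\quad\beta=\frac{\tau_2(HQ)}{s},
\]
be the orthogonal projection of $H$ onto $\mcl{C}$. Then $H-H_0$ is orthogonal to the von Neumann algebra generated by $\mcl{C}$ and $\Gamma$. Pairing $\Pi H\Pi$ with the contraction $\sgn(\Pi H_0\Pi)$ therefore gives $\tau_2|\Pi H\Pi|\ge\tau_2|\Pi H_0\Pi|$.

Exchanging $\alpha$ and $\beta$ does not change the law of $H_0$, so by freeness it does not change $\tau_2|\Pi H_0\Pi|$. The triangle inequality and (F2) yield
\[
2\,\tau_2|\Pi H_0\Pi|\ge(\alpha-\beta)\,\tau_2|\Pi(P-Q)\Pi|=(\alpha-\beta)\,s\,g(s)=g(s)\,\tau_2\big(H(P-Q)\big).
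\]
Finally $2\ell\,\tau_2(H(P-Q))=\sum_aw_a\Tr(H(P_a-Q_a))$, and \eqref{eq:NPi} gives the result.
\end{proof}

It remains to find a balanced family that detects a given $H$, whatever the position of its eigenvectors relative to $Z$. The choice of subspaces below is modeled on the Hersch--Zwahlen approach to eigenvalue inequalities \cite{HZ}.

\begin{lemma}\label{lem:geometry}
Let $1\le k<\ell$, let $H\in\mcl{P}_k-\mcl{P}_k$ act on $\mbb{C}^\ell\oplus\mbb{C}^\ell$, and let $p$ be a positive integer with $p\le\ell/4$ or $p=\ell/2$. There is a balanced family of $p$-pairs, each of which satisfies
\[
\Tr\big(H(P_a-Q_a)\big)\ge\frac{\min\{p,k,\ell-k\}}{k}\n{H}_1 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_{2\ell}$ be the eigenvalues of $H$, and let $E_r$ be the span of the first $r$ vectors in a corresponding orthonormal eigenbasis. Let $\mcl{X}_\pm$ be the eigenspaces of $Z$. For $1\le r\le\ell$, put $c_r=1$ if $r\le p$, $c_r=-1$ if $r>\ell-p$, and $c_r=0$ otherwise. Define
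\[
\Lambda=\sum_{r=1}^\ell c_r(\lambda_r+\lambda_{\ell+r})=\sum_{r=1}^\ell c_r(\lambda_r-\lambda_{2\ell+1-r}).
\]
The numbers $\lambda_r-\lambda_{2\ell+1-r}$, $1\le r\le\ell$, are nonincreasing, vanish for $r>k$, and add up to $\n{H}_1$. Since $(c_r)$ is also nonincreasing, Chebyshev's sum inequality gives
\[
\Lambda\ge\frac1k\Big(\sum_{r=1}^kc_r\Big)\n{H}_1=\frac{\min\{p,k,\ell-k\}}{k}\n{H}_1 .
\]
Call a $p$-pair \emph{good} if $\Tr(H(P-Q))\ge\Lambda$. We must show that the origin lies in the convex hull of the points $(\Tr(ZP),\Tr(ZQ))\in\mbb{R}^2$ coming from good pairs.

We first construct subspaces $\{0\}=W_0\subseteq W_1\subseteq\dots\subseteq W_\ell$ with
\[
\dim W_r=2r,\qquad E_r\subseteq W_r\subseteq E_{\ell+r},\qquad\dim(W_r\cap\mcl{X}_-)\ge r .
\]
Suppose $W_{r-1}$ has been chosen. Since $\dim(E_{\ell+r}\cap\mcl{X}_-)\ge r$, adjoining at most one vector from this intersection secures the last condition. Then adjoin the $r$th eigenvector, and enlarge the result inside $E_{\ell+r}$ until it has dimension $2r$. The orthogonal projection $\Pi_r$ onto $W_r$ satisfies
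\[
\Tr(Z\Pi_r)\le0,\qquad\Tr(H\Pi_r)\ge\sum_{i=1}^r(\lambda_i+\lambda_{\ell+i}).
\]
The first inequality holds because $W_r$ has an orthonormal basis with at least $r$ vectors in $\mcl{X}_-$. The second holds because $W_r\ominus E_r$ is an $r$-dimensional subspace of $E_{\ell+r}$. Hence $(P,Q)=(\Pi_p,1-\Pi_{\ell-p})$ is a good pair with $\Tr(ZP)\le0\le\Tr(ZQ)$. Using $\mcl{X}_+$ in place of $\mcl{X}_-$ gives a good pair with $\Tr(ZP)\ge0\ge\Tr(ZQ)$. If $p=\ell/2$, every $p$-pair has $\Tr(ZQ)=-\Tr(ZP)$, so the origin lies on the segment joining these two points.

Now let $p\le\ell/4$. Put $F_+=E_p$ and $F_-=E_{2\ell-p}^\perp$. The space $\mcl{X}_-\cap(F_+\oplus F_-)^\perp$ has dimension at least $\ell-2p\ge2p$. Choose two mutually orthogonal $p$-dimensional subspaces $F'_+,F'_-$ of it, labeled so that the compression of $H$ to $F'_+$ has trace at least that of its compression to $F'_-$. Let $P$ and $Q$ project onto $F_+\oplus F'_+$ and $F_-\oplus F'_-$. Then $\Tr(ZP)\le0$, $\Tr(ZQ)\le0$, and
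\[
\Tr\big(H(P-Q)\big)\ge\sum_{r=1}^p(\lambda_r-\lambda_{2\ell+1-r})\ge\Lambda .
\]
Using $\mcl{X}_+$ instead gives a good pair for which both traces are nonnegative. We now have a point in each of the four closed quadrants. No linear functional is strictly positive on all four, so their convex hull contains the origin.
\end{proof}

Together, these lemmas produce a single channel that is highly stable in every rank below $\ell$.

\begin{theorem}\label{thm:examples}
Let $\ell\ge2$ and $\delta>0$. There is a quantum channel $\Phi$ defined on $\Li(\mbb{F}^{2\ell})$ which is not $\mcl{P}_\ell$-phase retrievable and has the following properties for every $1\le k<\ell$, where $j=\min\{k,\ell-k\}$ and $s=j/\ell$:
\begin{enumerate}[(a)]
\item $\displaystyle K_k(\Phi)\le\frac kj\cdot\frac\pi2+\delta$.
\item If $s\le\frac14$, then $\displaystyle K_k(\Phi)\le\frac kj\Big(\frac12+\frac1{2\sqrt{1-2s}}\Big)+\delta$.
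\end{enumerate}
\end{theorem}

\begin{proof}
Let $H\in\mcl{P}_k-\mcl{P}_k$, viewed as a complex matrix. If $s\le\frac14$, Lemmas \ref{lem:balanced} and \ref{lem:geometry} with $p=j$ give $N(H)\ge g(s)\frac jk\n{H}_1$. If $\ell$ is even, the same lemmas with $p=\ell/2$ give $N(H)\ge g(\frac12)\frac jk\n{H}_1$. The latter bound also holds for odd $\ell$, because replacing each block $H_{ab}$ by $H_{ab}\oplus H_{ab}$ doubles $k$, $\ell$, $N(H)$ and $\n{H}_1$. By Lemma \ref{lem:g} and the uniform convergence in \eqref{eq:limit}, the channel $\Phi=\Phi_{U_m}$ works for all large $m$.
\end{proof}

Theorems \ref{thm:propagation} and \ref{thm:examples} now give the bounds announced in the introduction.

\begin{corollary}\label{cor:main}
Let $1\le k<\ell$, $j=\min\{k,\ell-k\}$ and $s=j/\ell$. Over either field:
\begin{enumerate}[(a)]
\item $\displaystyle\frac\pi2\Big(1-\frac1{\sqrt{2k}}\Big)\le\kappa(k,2k)\le\frac\pi2$.
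\item $\displaystyle\frac1{\sqrt{1-s}}\le\frac jk\,\kappa(k,\ell)\le\frac\pi2$.
\item If $s\le\frac14$, then $\displaystyle\frac jk\,\kappa(k,\ell)\le\frac12+\frac1{2\sqrt{1-2s}}$.
\end{enumerate}
In particular, $\kappa(k,\ell)=\frac kj\big(1+\frac s2+O(s^2)\big)$ with an absolute implied constant.
\end{corollary}

\begin{remark}\label{rem:sharp}
The constant in Theorem \ref{thm:signs} is optimal. If it could be replaced by some $c<4/\pi$, the arguments of Section \ref{sec:propagation} would give $\liminf_k\kappa(k,2k)\ge2/c>\pi/2$, contradicting Corollary \ref{cor:main}.
\end{remark}

\section{Thresholds for Quantum Measurements}\label{sec:measurements}

Measurements are less stable than general channels, so their thresholds are larger. In this case we can find the asymptotic threshold for every ratio $\ell/k$. Throughout the section $\mbb{F}=\mbb{C}$, $1\le k<\ell$, $t=k/\ell$, and
\[
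M(k,\ell)=\frac{\ell}{\ell-k}\cdot\frac{\binom{2\ell}{\ell}}{\binom{2k}{k}\binom{2\ell-2k}{\ell-k}} .
\]
We use unitary averaging and a reduction to rank one, as Matthews, Wehner and Winter do in their study of the uniform measurement \cite{MWW}. Our example is essentially that measurement restricted to the vectors $v$ with $v^*Zv=0$.

If $x\in\mbb{C}^\ell$ is a unit vector and $P$ is a rank $k$ projection, one of them fixed and the other uniformly distributed, then $x^*Px$ has the Beta distribution with parameters $(k,\ell-k)$. We recall the classical computation of its mean difference.

\begin{lemma}\label{lem:beta}
Independent Beta variables $\beta,\beta'$ with parameters $(k,\ell-k)$ satisfy $\Ex|\beta-\beta'|=2t/M(k,\ell)$.
\end{lemma}

\begin{proof}
Let $f(x)=x^{k-1}(1-x)^{\ell-k-1}/\mathrm{B}(k,\ell-k)$ be the density and $F$ the distribution function. The mean is $t$, and $(x(1-x)f)'=\ell(t-x)f$. By symmetry and an integration by parts,
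\begin{align*}
\Ex|\beta-\beta'|&=2\,\Ex\big[(\beta-t)\sgn(\beta-\beta')\big]=4\int_0^1(x-t)fF\,dx\\
&=\frac4\ell\int_0^1x(1-x)f^2\,dx=\frac{4\,\mathrm{B}(2k,2\ell-2k)}{\ell\,\mathrm{B}(k,\ell-k)^2}.
\end{align*}
Now use $(2r-1)!/((r-1)!)^2=\frac r2\binom{2r}{r}$ for $r=k,\ \ell-k,\ \ell$.
\end{proof}

\begin{theorem}\label{thm:measurements}
Let $M=M(k,\ell)$.
\begin{enumerate}[(a)]
\item Every quantum measurement $\mu$ with $K_k(\mu)<M$ is $\mcl{P}_\ell$-phase retrievable and satisfies \eqref{eq:Kl}.
\item We have $\displaystyle M\le\kappa_{\mathrm{m}}(k,\ell)\le\Big(1+\frac5{\sqrt\ell}\Big)M$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Let $\rho=XX^*$ and $\sigma=YY^*$, with $X,Y:\mbb{C}^\ell\to\mcl{X}$, attain the minimum defining $\eps_\ell=\eps_\ell(\mu)$. Put $d_a=\Tr(\mu(a)(\rho-\sigma))$, so that $\sum_a|d_a|=\eps_\ell$. The positive operators
\[
A_a=X^*\mu(a)X+\frac{\max\{-d_a,0\}}{\ell},\qquad B_a=Y^*\mu(a)Y+\frac{\max\{d_a,0\}}{\ell}
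\]
on $\mbb{C}^\ell$ have the same trace $w_a$, and $2\sum_aw_a=1+\eps_\ell$. Let $P,Q$ be independent uniformly distributed rank $k$ projections on $\mbb{C}^\ell$. Both $A_a$ and $B_a$ are $w_a$ times a convex combination of rank one projections. So convexity and Lemma \ref{lem:beta} give
\[
\Ex\big|\Tr(A_aP)-\Tr(B_aQ)\big|\le\frac{2tw_a}{M}.
\]
The operators $XPX^*$ and $YQY^*$ lie in $\mcl{P}_k$, have orthogonal ranges, and have expected total trace $t$. Moreover,
\[
\Tr\big(\mu(a)(XPX^*-YQY^*)\big)=\Tr(A_aP)-\Tr(B_aQ)+td_a .
\]
Summing absolute values over $a$ and taking expectations gives $t\eps_k(\mu)\le\frac tM(1+\eps_\ell)+t\eps_\ell$. We conclude as in Theorem \ref{thm:propagation}.

(b): The lower bound follows from (a). For the upper bound, let $v=(x,y)$, where $x,y$ are independent uniform unit vectors in $\mbb{C}^\ell$. A standard complex Gaussian vector in $\mbb{C}^\ell\oplus\mbb{C}^\ell$ can be written as $z=(\sqrt R\,x,\sqrt{R'}\,y)$, where $R,R'$ are independent of each other and of $v$, each with mean and variance $\ell$. Consider the seminorms
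\[
N_0(H)=\ell\,\Ex|v^*Hv|,\qquad N_1(H)=\Ex|z^*Hz|
\]
on Hermitian matrices. The first is unchanged by adding real multiples of $Z$, and the second is unitarily invariant.

We claim that
\begin{equation}\label{eq:compare}
N_1(H)\le\Big(1+\frac5{\sqrt\ell}\Big)N_0(H)\qquad\text{whenever }\Tr(ZH)=0 .
\end{equation}
Write $\phi=v^*Hv=\phi_1+\phi_2+\phi_3$, with $\phi_1=x^*H_{11}x$, $\phi_2=y^*H_{22}y$ and $\phi_3=2\Rea(x^*H_{12}y)$. The hypothesis gives $\Ex\phi_1=\Ex\phi_2=\frac12\Ex\phi$, so $\phi_1=\Ex(\phi\mid x)-\frac12\Ex\phi$. Hence $\Ex|\phi_1|\le\frac32\Ex|\phi|$, and the same holds for $\phi_2$. The symmetry $y\mapsto-y$ gives $\Ex|\phi_3|\le\Ex|\phi|$. Now
\[
z^*Hz-\ell\phi=(R-\ell)\phi_1+(R'-\ell)\phi_2+(\sqrt{RR'}-\ell)\phi_3 .
\]
We have $\Ex|R-\ell|\le\sqrt\ell$, and $|\sqrt{RR'}-\ell|\le|R-\ell|+|R'-\ell|$ because $\sqrt{RR'}$ lies between $R$ and $R'$. Thus $\Ex|z^*Hz-\ell\phi|\le5\sqrt\ell\,\Ex|\phi|$, which proves \eqref{eq:compare}.

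Let $H\in\mcl{P}_k-\mcl{P}_k$ and $c=\Tr(ZH)/(2\ell)$. By \eqref{eq:compare}, Lidskii's theorem, and Jensen's inequality in $R,R'$,
\[
\Big(1+\frac5{\sqrt\ell}\Big)N_0(H)\ge N_1(H-cZ)\ge N_1\big(H^\downarrow-|c|Z\big)\ge N_0\big(H^\downarrow-|c|Z\big)=N_0(H^\downarrow).
\]
The seminorm $N_0$ is invariant under permutations of the coordinates within each copy of $\mbb{C}^\ell$, and under $A\oplus B\mapsto(-B)\oplus(-A)$. After such a permutation, $H^\downarrow$ becomes $A\oplus(-B)$ with $A,B\ge0$ diagonal and supported on the first $k$ coordinates. Let $P_0$ project onto those coordinates. Averaging over their permutations and over the last symmetry, we obtain from Lemma \ref{lem:beta} that
\[
N_0(H^\downarrow)\ge\frac{\n{H}_1}{2k}\,N_0\big(P_0\oplus(-P_0)\big)=\frac{\n{H}_1}{M}.
\]

Finally we pass to finitely many outcomes. Fix $\delta>0$ and a finite $\delta$-net $\mcl{N}$ in the trace norm unit sphere of $\Herm(\mbb{C}^{2\ell})$. By Carath\'eodory's theorem there are finitely many vectors $v_a=(x_a,y_a)$, with $x_a,y_a$ of norm one, and convex weights $w_a$ such that
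\[
\sum_aw_av_av_a^*=\Ex(vv^*)=\frac{\one}{\ell},\qquad\sum_aw_a|v_a^*Hv_a|=\Ex|v^*Hv|\quad\text{for all }H\in\mcl{N}.
\]
Then $\mu(a)=\ell w_av_av_a^*$ is a quantum measurement. It annihilates $Z$, so it is not $\mcl{P}_\ell$-phase retrievable. The seminorms $\n{\Psi_\mu(\cdot)}_1$ and $N_0$ agree on $\mcl{N}$ and are dominated by the trace norm. Therefore $\eps_k(\mu)\ge\big((1+5/\sqrt\ell)M\big)^{-1}-2\delta$, and we let $\delta\to0$.
\end{proof}

\begin{remark}
We have $M(k,k+1)=2k+1$, and Stirling's formula gives $M(k,\ell)\sim\sqrt{\pi k\ell/(\ell-k)}$ as $k$ and $\ell-k$ tend to infinity. So for one additional unit of rank, the threshold for measurements is asymptotically twice the threshold for channels. For doubling the rank, it grows like $\sqrt{2\pi k}$, whereas the threshold for channels never exceeds $\pi/2$.
\end{remark}

\section*{Generative AI disclosure}

The question, the proofs and the text of this paper were produced by an AI model.

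\end{document}
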